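# Submodular Maximization Under A Matroid Constraint: What the Greedy Algorithm Can Prove About Itself

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem of certifying a greedy solution from the increments that the greedy algorithm has itself evaluated is considered. The best guarantee implied by these increments and a curvature bound $c$ is called the **certified ratio**. For a single run, an exact formula for it is derived, under any matroid constraint and for the offline and online partition problems. It admits a polynomial time approximation scheme (for a fixed number of users in the partition problems). For a constant number of online runs, it is shown to be EXPTIME-hard to tell whether the runs prove near-optimality, or prove essentially nothing beyond the guarantee $1/(c+1/d)$ of Rajaraman and Vaze, where $d$ is the discriminant. Thus, unconditionally, no polynomial time analysis of the runs always improves on that guarantee, even when the runs imply that greedy is nearly optimal.

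## 1 Introduction

We study guarantees for the greedy algorithm that are computed after it has run. For a monotone submodular function and a matroid constraint, greedy achieves $1/2$ of the optimum [7], and $1/(1+c)$ if the curvature is $c$ [6]. It usually does much better, and one would like to prove this for the instance at hand. Rajaraman and Vaze [12] observed that the rejected increments help. If the chosen increment always exceeds the runner-up by a factor $d$, the *discriminant*, then greedy achieves

$$\min\Big\{1,\ \frac{1}{c+1/d}\Big\}. \tag{1}$$

Other data dependent guarantees include the online bound of Leskovec et al. [9], the dual bounds of Balkanski, Qian and Singer [1] and of Chakrabarty and Cote [3], and the recent bounds in [5, 14]. Each selects some submodularity inequalities and evaluates them on observed data. To our knowledge, none has been shown to extract everything that its data imply.

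The first question is therefore: what is the *best* guarantee that a greedy run implies? We call it the certified ratio and determine it exactly (Theorems 4 and 6). The largest value that the run allows for any set is a minimum of explicit affine functions, one per iteration. The inequalities behind these functions are classical [6, 7]. What is new is that they are complete, so no other argument based on the run and the curvature bound can do better.

The next question arises in the partition problem, where (1) holds for every order of the resources. One can run greedy in several orders and pool the observations. Can the pooled information be exploited as well? Our main result (Theorem 7) says that it cannot. With $O(1/\epsilon)$ runs and users, it is EXPTIME-hard to distinguish

$$\text{certified ratio}\ \ge 1-\epsilon \qquad\text{from}\qquad \text{certified ratio}\ \le \frac1{c+1/d}+\epsilon .$$

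By (1), this gap is the widest possible. Since $\mathrm P\ne\mathrm{EXPTIME}$, the resulting impossibility needs no complexity assumption.

The closest problem in the literature is that of extending a partial function to a submodular one. It was introduced by Seshadhri and Vondrák [13] and studied by Bhaskar and Kumar [2], who solve it in polynomial time for a constant number of sets. Our setting is much more constrained. The data always have an extension, they lie along a constant number of chains, the chains must be greedy runs, and the hardness must survive an optimal gap.

## 2 Monotone Submodular Maximization over a Matroid

**Definition 1** (Valuation and Curvature). A *valuation* on a finite set $N$ is a monotone submodular function $Z$ with $Z(\emptyset)=0$. We write $Z(A\mid B)=Z(A\cup B)-Z(B)$, $\rho_e(S)=Z(e\mid S)$ and $S+e=S\cup\{e\}$. The valuation has *curvature at most $c$* if $\rho_e(S)\ge(1-c)Z(e)$ whenever $e\notin S$. For weights $w$ on $N$, we write $w(S)=\sum_{e\in S}w(e)$.

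**Problem 1.** Given a loopless matroid $(N,\mathcal M)$ and a valuation $Z$ of curvature at most $c$, maximize $Z(S)$ over $S\in\mathcal M$.

The algorithm GREEDY starts from $G^0=\emptyset$. At time $t$ it evaluates $\rho_e(G^t)$ for every $e\notin G^t$ with $G^t+e\in\mathcal M$, and adds a maximizer. It ends with a base $G=G^T$. We assume $Z(G)>0$.

**Definition 2** (Log and Certified Ratio). Each evaluated increment $\rho_e(G^t)$ is a *record* of $e$ at time $t$. The *log* consists of the sets $G^t$ and all records. A valuation is *consistent* if it has curvature at most $c$ and reproduces every record. The **certified ratio** is

$$\mathsf{cert}=\inf_{Z'\text{ consistent}}\ \frac{Z(G)}{\max_{S\in\mathcal M}Z'(S)} .$$

Every guarantee that uses only the log and $c$, such as (1), is at most $\mathsf{cert}$.

**Definition 3** (Envelope). Let $\mu(e)$ be the earliest record of $e$. Put $w_t(e)=0$ for $e\in G^t$. For $e\notin G^t$, let $w_t(e)$ be the latest record of $e$ at a time at most $t$. If there is none, let $w_t(e)=\mu(e)/(1-c)$, read as $\infty$ when $c=1$. (This case occurs only online.) The *envelope* of the log is

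$$U(S)=\min_{0\le t\le T}\Big\{Z(G^t)-(1-c)\,\mu(G^t\setminus S)+w_t(S)\Big\}. \tag{2}$$

**Theorem 4.** *For one run of GREEDY and every $S\subseteq N$, the largest value of $S$ under a consistent valuation is exactly $U(S)$. Hence*

$$\mathsf{cert}=\frac{Z(G)}{\max_{S\in\mathcal M}U(S)} .$$

*For fixed $\epsilon>0$, a number in $[(1-\epsilon)\mathsf{cert},\mathsf{cert}]$ can be computed in polynomial time, with no further evaluation of $Z$.*

*Discussion:* A guarantee is usually called tight if some instance attains it. The guarantee of Theorem 4 is attained for every log, by an instance that produces that same log.

All proofs appear in the Appendix.

**Proof Sketch:** The weights $w_t$ decrease with $t$, and a minimum of affine functions with decreasing slopes is submodular. After a modular term is split off to account for curvature, the upper bound (2) therefore defines a consistent valuation. $\square$

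## 3 Submodular Partition Problem

**Problem 2.** Given $n$ resources and a set of users, where user $u$ has a valuation $Z_u$ of curvature at most $c_u$, find a partition $(S_u)$ of the resources that maximizes $\sum_u Z_u(S_u)$.

Let $G_u^t$ be the bundle of user $u$ at time $t$, and call $Z_u(r\mid G^t_u)$ her *bid* for resource $r$. Two greedy algorithms are analysed in [12].

- GREEDY-M evaluates all bids for all unallocated resources in each iteration, and accepts a highest bid.
- GREEDY-ON receives the resources in an order $j_1,\dots,j_n$. It evaluates the bids for each resource on arrival, and gives it to a highest bidder.

Our results hold for any tie-breaking rule. The discriminant $d_t$ is the winning bid in iteration $t$ divided by the best other bid for the same resource. It is $\infty$ if all other bids are zero. Let $u_t$ be the winner, and let $Z(G)$ be the total value of the output.

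**Theorem 5** ([12]). *Both algorithms achieve the ratio $\min\{1,\,1/\max_t(c_{u_t}+1/d_t)\}$.*

Each user now has her own log and her own envelope $U_u$. In the definition of $\mathsf{cert}$, the infimum ranges over one consistent valuation per user.

**Theorem 6.** *For one run of GREEDY-M or GREEDY-ON,*

$$\mathsf{cert}=\frac{Z(G)}{\max_{(S_u)}\sum_u U_u(S_u)} .$$

*For fixed $\epsilon>0$ and a fixed number of users, a number in $[(1-\epsilon)\mathsf{cert},\mathsf{cert}]$ can be computed in polynomial time.*

*Discussion:* For GREEDY-ON, $\mu_u(r)$ is the only bid of $u$ for $r$. The term $t=n$ of (2) equals $\mu_u(S_u)+c_u\mu_u(G_u\setminus S_u)$. In the sum over users, resource $j_t$ contributes its winning bid if it stays with $u_t$, and at most $c_{u_t}+1/d_t$ times that bid otherwise. So the online guarantee in Theorem 5 follows from the last term of (2) alone.

## 4 Online Submodular Partition Problem with Several Runs

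Now GREEDY-ON is run on one instance in several arrival orders, and $c_u=c$ for every user. A consistent valuation must reproduce the records of all runs. The numerator of $\mathsf{cert}$ is the value of the best run.

**Theorem 7.** *Fix rationals $c\in(0,1]$ and $d>1$ with $c+1/d>1$, and a sufficiently small $\epsilon>0$. There is $k=O(1/\epsilon)$ for which the following problem is EXPTIME-hard. The input is the log of $k+9$ runs of GREEDY-ON on an instance with $k+1$ users of curvature at most $c$. All runs have the same value, and all discriminants are at least $d$. The task is to distinguish*

$$\text{(i)}\ \ \mathsf{cert}\ge1-\epsilon \qquad\text{from}\qquad \text{(ii)}\ \ \mathsf{cert}\le\frac1{c+1/d}+\epsilon .$$

*For $c=1$, two users suffice and (i) can be replaced by $\mathsf{cert}=1$. In that case, deciding whether $\mathsf{cert}=1$ is EXPTIME-complete already for two users and eleven runs.*

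**Corollary 8.** *Consider any deterministic polynomial time algorithm that reads such a log and outputs a valid guarantee. On infinitely many logs satisfying (i), its output is at most $1/(c+1/d)+\epsilon$.*

Otherwise the algorithm would separate (i) from (ii), contradicting $\mathrm P\neq\mathrm{EXPTIME}$.

*Discussion:* Theorems 6 and 7 concern the same algorithm and a fixed number of users, so the difficulty comes entirely from pooling runs. For $c=1$ and $d$ close to $1$, the runs may imply that greedy is optimal while an efficient analysis establishes barely more than $1/2$. Unless $\mathrm{NP}=\mathrm{EXPTIME}$, better guarantees do not even have short, efficiently checkable proofs in general.

The lower bound applies to guarantees that, like (1), are computed from the log. It does not apply to procedures that make new queries. We leave open the complexity for two to ten runs.

**Proof Sketch:** We first encode an alternating computation in the values of a valuation along polynomially many chains. We then compress these into eight chains, by forcing many copies of the valuation to be identical and observing a different chain in each copy. The computation decides whether $k$ elements are forced to be additive or may be perfect substitutes.

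Each of these elements is seen to lower many losing bids slightly. If the elements are additive, the reductions accumulate, and the losing bids cannot be used to improve on greedy. Otherwise the reductions may coincide, and a nearly tight example for (1) remains consistent. $\square$

## 5 Appendix

### 5.1 Intermediate Lemmas

The first lemma is a standard fact; see [11] for the case of two functions.

**Lemma 9.** *Let $f_0,\dots,f_T$ be monotone and submodular, with $f_t-f_\tau$ monotone whenever $t\le\tau$. Then $\min_t f_t$ is monotone and submodular.*

*Proof.* Monotonicity is clear. Let the minimum be attained by $t$ at $X$ and by $\tau$ at $Y$, where $t\le\tau$ by symmetry. Then

$$f_t(X\cap Y)+f_\tau(X\cup Y)\le (f_t-f_\tau)(X\cap Y)+f_\tau(X)+f_\tau(Y)\le f_t(X)+f_\tau(Y).\qquad\square$$

The next lemma uses a strictly concave term to absorb perturbations. A related freedom, that arbitrary values on an antichain extend, appears in [2].

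**Lemma 10** (Layering). *Let $P,Q$ be disjoint sets. For each $I\subseteq P$, let $\lambda_I$ be a valuation on $Q$ bounded by $M$. Suppose $\lambda_I-\lambda_J$ is monotone whenever $I\subseteq J$. Then*

$$h(I\cup F)=M\sum_{i=0}^{|I|-1}(|P|-i)+\lambda_I(F)\qquad(I\subseteq P,\ F\subseteq Q)$$

*is a valuation, and $h(F\mid I)=\lambda_I(F)$.*

*Proof.* The increment of $e\in Q$ is $\lambda_I(e\mid F)$, which is nonnegative and nonincreasing in $I$ and $F$. The increment of $e\in P\setminus I$ is

$$M(|P|-|I|)-(\lambda_I-\lambda_{I+e})(F).$$

This is nonincreasing in $F$. It lies between $M(|P|-|I|-1)$ and $M(|P|-|I|)$, so it is also nonnegative and nonincreasing in $I$. $\square$

In the third lemma, $z$ acts as a one-time pad. Auxiliary variables of this kind are familiar from information theoretic reductions such as [10].

**Lemma 11** (Transfer). *Let $h$ be a valuation, $C$ a set, $z$ an element, and $\pi:W\to W'$ a bijection between two sets. Suppose that*

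- *$h(W\mid C+z)=h(W\mid C)$ and $h(W'\mid C+z)=h(W'\mid C)$;*
- *$h(\pi w\mid\{w,z\})=h(w\mid\{\pi w,z\})=0$ for all $w\in W$.*

*Then $h(V\mid C)=h(\pi V\mid C)$ for all $V\subseteq W$.*

*Proof.* The difference $h(V\mid C)-h(V\mid C+z)$ equals $h(z\mid C)-h(z\mid C\cup V)$. It is nonnegative and nondecreasing in $V$, and it vanishes at $W$ and at $W'$. Hence it vanishes on all their subsets. The second hypothesis gives

$$h(V\mid C+z)=h(V\cup\pi V\mid C+z)=h(\pi V\mid C+z).\qquad\square$$

### 5.2 Proof of Theorems 4 and 6

In all three algorithms, each valuation $Z$ is observed along a chain $G^0\subseteq\dots\subseteq G^T$. The chain grows by at most one element per step, and that element is recorded just before it is added. Moreover, one of the following holds.

- (a) Every element has a record at time $0$ (GREEDY and GREEDY-M).
- (b) Every element has exactly one record (GREEDY-ON).

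If $c=1$, replace $\infty$ in Definition 3 by $Z(G^T)+\mu(N)$. This number is at least the term $t=T$ of (2), so $U$ is unchanged.

Valuations of different users can be chosen independently. Both formulas for $\mathsf{cert}$ therefore follow from the next lemma.

**Lemma 12.** *For every $S$, the maximum of $Z'(S)$ over consistent valuations $Z'$ is $U(S)$.*

*Proof.* A consistent $Z'$ satisfies $Z'(e)\ge\mu(e)$ and $Z'(e\mid G^t)\le w_t(e)$. Thus

$$Z'(S)+(1-c)\mu(G^t\setminus S)\le Z'(S\cup G^t)\le Z(G^t)+w_t(S),$$

which gives $Z'(S)\le U(S)$.

For the converse, let $\sigma(e)=w_0(e)$ for $e\in S$ and $\sigma(e)=\mu(e)$ for $e\notin S$. Put $\ell=(1-c)\sigma$. Every record of $e$ lies in $[\ell(e),\sigma(e)]$. In case (a) this follows from submodularity and the curvature of $Z$, and in case (b) from the definition of $\sigma$.

Let $v_t(e)=0$ for $e\in G^t$. For $e\notin G^t$, let $v_t(e)+\ell(e)$ be the latest record of $e$ up to time $t$, or $\sigma(e)$ if there is none. Then $v_t(e)$ is nonnegative and nonincreasing in $t$.

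Put $a_t=Z(G^t)-\ell(G^t)$. Then $a_0=0$, and $a_t$ increases by $v_t(g)$ when $g$ is added at time $t$. Define

$$\hat Z(X)=\ell(X)+\min_t\{a_t+v_t(X)\}.$$

By Lemma 9 this is a valuation, and substitution gives $\hat Z(S)=U(S)$. Every increment of $e$ is at least $\ell(e)$, while $\hat Z(e)\le\sigma(e)$. So its curvature is at most $c$.

It remains to check the records. Let $X=G^t$, or let $X=G^t+e$ with $e$ recorded at time $t$. The term $t$ gives the correct value $Z(X)$, and we show that it attains the minimum.

For $\tau<t$, use $a_t-a_\tau\le v_\tau(G^t)$ and $v_t(e)\le v_\tau(e)$. For $\tau>t$ and $X=G^t$, use $a_\tau\ge a_t$. For $\tau>t$ and $X=G^t+e$, let $t'\in[t,\tau]$ be the time of the last record of $e$ up to $\tau$. Whether or not $e\in G^\tau$,

$$a_\tau+v_\tau(e)\ \ge\ a_{t'}+v_{t'}(e)=(Z-\ell)(G^{t'}+e)\ \ge\ (Z-\ell)(G^t+e).$$

The last step holds in case (a) because $Z-\ell$ is monotone, and in case (b) because $t'=t$. $\square$

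**The approximation scheme.** We follow the multi-objective rounding method of Grandoni, Ravi, Singh and Zenklusen [8]. We use their theorem that a point on a $q$-dimensional face of a matroid polytope has at most $2q$ fractional coordinates.

View allocations as independent sets of a partition matroid, and treat Problem 1 as having one user. We must approximate the maximum of $F=\sum_u\min_tL_{u,t}$, where $L_{u,t}$ is the term $t$ of (2) for user $u$. Each $L_{u,t}$ is affine, with nonnegative coefficients and constant term. For $t<\tau$,

$$L_{u,\tau}\le L_{u,t}+Z_u(G_u^\tau)-Z_u(G_u^t).$$

For each user, group the values $Z_u(G^t_u)$ into intervals of length $\epsilon Z_u(G_u)$, and keep only the last time in each group. If $Z_u(G_u)=0$, keep only time $T$. This leaves a constant number $q$ of affine functions. The resulting objective $F'$ satisfies

$$F\le F'\le F+\epsilon Z(G),\qquad\text{where } Z(G)\le\max F .$$

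Let $S^*$ maximize $F'$, and let $J=\lceil2q/\epsilon\rceil$. If $|S^*|\le J$, enumeration finds it. Otherwise, for each kept function, guess the $J$ elements of $S^*$ with the largest coefficients. Let $H$ be the union of the guesses. Discard each element outside $H$ whose coefficient in some kept function exceeds the smallest one guessed for that function. The set $S^*$ survives. Each surviving element outside $H$ has coefficient at most $L(H)/J$ in every kept function $L$.

By linear programming, maximize $F'$ over the face of the matroid polytope where $H$ is set to $1$ and the discarded elements to $0$. Among the points of this face with the same $q$ function values as the optimum, take a vertex. It lies on a face of dimension at most $q$, so rounding down loses at most $2qL(H)/J\le\epsilon L(H)$ in each $L$.

The best set $S$ over all guesses thus has $F'(S)\ge(1-\epsilon)\max F'$. The number $(1-\epsilon)Z(G)/F'(S)$ lies between $\frac{1-\epsilon}{1+\epsilon}\mathsf{cert}$ and $\mathsf{cert}$. Rescaling $\epsilon$ completes the proof. $\square$

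### 5.3 Proof of Theorem 7

A *track* is a sequence of distinct elements, with a prescribed value for each prefix. A valuation *fits* the track if it takes these values.

We can *complete* tracks to permutations as follows. Add an element $\top$, and give every set containing it a value $R$ that bounds the valuations under consideration. They remain valuations. Append $\top$ to each track, followed by all missing elements. Valuations that agreed along a track still agree along its completion.

Alternating polynomial space equals EXPTIME [4]. By padding, we may fix a one-tape alternating machine for an EXPTIME-complete language that uses only the cells of its input. We put it in the following normal form.

- For each length there is one accepting configuration $x_{\rm acc}$.
- In configuration $x$, one player picks $i\in\{1,2\}$ and then the other picks $j\in\{1,2\}$.
- The successor $x_{i,j}$, if it exists, is obtained by rewriting two adjacent cells, one of which holds the head.

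The *winning* configurations form the least set that contains $x_{\rm acc}$, and that contains $x$ whenever, for some $i$, both $x_{i,1}$ and $x_{i,2}$ exist and are winning. The input is accepted exactly when the initial configuration $x_0$ is winning.

All constructions below take time polynomial in the input length. In Lemmas 13–15, the constructed valuations have polynomially bounded integer values, and those with subscript $0$ can be evaluated in polynomial time. The latter prescribe the values on the tracks.

#### 5.3.1 Encoding the computation

**Lemma 13.** *One can construct a valuation $\varphi_0$, polynomially many tracks, a prefix $S$ of the first track, and an element $p$, such that:*

1. *if the input is accepted, every valuation $h$ that fits the tracks has $h(p\mid S)=0$;*
2. *otherwise, some valuation $\varphi_1$ fits the tracks and has $\varphi_1(p\mid S)=1$.*

*Proof.* A *word* is $y=(i,x)$, where $i\in\{1,2\}$ and $x$ is any string of tape symbols and head symbols of the input length. A head symbol is a pair of a state and a tape symbol. Let $\nu$ be the number of positions in a word; we may assume $\nu\ge5$. A word is *proper* if it has exactly one head symbol.

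Introduce three *flags* $p_0,p_1,p_2$. A *wire* consists of a window of positions, two fillings $\alpha,\alpha'$ of the window, and two flags $f,f'$. It *joins* $(y,f)$ to $(y',f')$ whenever $y$ reads $\alpha$ in the window and $y'$ results from writing $\alpha'$ there. We use the following wires.

- One wire changes the first position from $1$ to $2$, and has $f=f'=p_0$.
- For each $i,j$, each pair of adjacent cells, and each rewriting of those cells by a move $(i,j)$, one wire performs that rewriting. Its window also contains the first position, which reads $i$ in both fillings. It has $f=p_j$ and $f'=p_0$.

Wires preserve the number of head symbols.

*Markings.* A *marking* assigns to each word a set of flags $D(y)\ne\{p_0\}$, such that $p_0\notin D(1,x_{\rm acc})$ and $f\in D(y)\Leftrightarrow f'\in D(y')$ for all joined pairs. One marking is $D_0\equiv\emptyset$.

A second marking $D_1$ is empty on improper words. On a proper word $(i,x)$, it contains $p_0$ exactly when $x$ is not winning. For $j=1,2$, it contains $p_j$ exactly when $x_{i,j}$ is missing or not winning. The conditions on a marking follow from the definition of winning.

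*A valuation for each marking.* For sets of flags $D,F$, let $\chi_D(F)$ be $1$ if $F\cap D\ne\emptyset$ and $0$ otherwise. Put

$$\chi=\sum_{D\ne\{p_0\}}\chi_D+\chi_{\{p_0,p_1\}}+\chi_{\{p_0,p_2\}} .$$

Then $\chi\le8$, each single flag has value $5$, and $\chi(p_0\mid\{p_1,p_2\})=0$.

A *literal* is a position together with a symbol allowed there. Let $[y]$ be the set of the $\nu$ literals of $y$. Given a marking $D$, apply Lemma 10 with $P$ the literals, $Q$ the flags, $M=8$, and

$$\lambda_I=\begin{cases}\chi&\text{if }|I|<\nu,\\ \chi_{D(y)}&\text{if }I=[y],\\ 0&\text{otherwise.}\end{cases}$$

This gives a valuation $\psi$ on $X=P\cup Q$. Its value can depend on $D$ only at sets that contain a flag and exactly $\nu$ literals.

For a wire $\omega$, let $W_\omega$ consist of all literals outside its window, the literals of $\alpha$, and $f$. Let $\pi_\omega$ fix the outside literals, replace $\alpha$ by $\alpha'$ position by position, and send $f$ to $f'$. This map preserves the number of literals and the property of forming a word. Since $\chi(f)=\chi(f')$ and $D$ is a marking,

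$$\psi(\pi_\omega V)=\psi(V)\qquad\text{for all }V\subseteq W_\omega. \tag{3}$$

*Pads.* For each wire, add a fresh copy $W_\omega^*$ of $W_\omega$ and two pads $z_\omega,z'_\omega$. Apply Lemma 10 again, with $P$ the set of pads and $M$ independent of $D$. At the set $A\cup\bigcup_\omega V_\omega^*$, where $A\subseteq X$ and $V_\omega\subseteq W_\omega$, use

$$\lambda_\emptyset=\psi(A)+\sum_\omega\psi(V_\omega),\qquad \lambda_{\{z_\omega\}}=\psi(A\cup V_\omega),\qquad \lambda_{\{z'_\omega\}}=\psi(A\cup\pi_\omega V_\omega),$$

and $\lambda_I=0$ for $|I|\ge2$. By submodularity and (3), increments under one pad are at most those under $\lambda_\emptyset$, so the lemma applies. Let $\varphi_0,\varphi_1$ be the valuations obtained from $D_0,D_1$.

*Tracks.* Put $S=[(1,x_0)]$ and $p=p_0$. In the list below, a set stands for its elements in a fixed order, with literals before the flag.

- Take the tracks $(S)$, $([(1,x_{\rm acc})],p_0)$ and $(p_1,p_2,p_0)$.
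- For each wire and each of its pads $z$, let $\iota:W^*_\omega\to X$ be the corresponding map, $w^*\mapsto w$ or $w^*\mapsto\pi_\omega w$. Take $(W_\omega^*)$, $(\iota W_\omega^*)$, $(z,W_\omega^*)$ and $(z,\iota W_\omega^*)$. For each $w^*\in W_\omega^*$, also take $(z,w^*,\iota w^*)$ and $(z,\iota w^*,w^*)$.

Each $W_\omega$ has more than $\nu$ literals, and no marking has $p_0\in D(1,x_{\rm acc})$. Hence $\varphi_0$ and $\varphi_1$ agree on all prefixes. If the input is rejected, then $\varphi_1(p\mid S)=1$. This proves claim 2.

Now let $h$ fit the tracks. Lemma 11, applied to both pads with $C=\emptyset$, gives $h(V)=h(V^*)=h(\pi_\omega V)$ for all $V\subseteq W_\omega$. Thus $h(f\mid[y])=h(f'\mid[y'])$ for all joined pairs.

The second track gives $h(p_0\mid[(1,x_{\rm acc})])=0$. The third gives $h(p_0\mid\{p_1,p_2\})=0$, and therefore

$$h(p_0\mid[y])\le h(p_1\mid[y])+h(p_2\mid[y])\qquad\text{for every word }y.$$

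Induction over the definition of winning now yields $h(p_0\mid[(i,x)])=0$ for both $i$ and every winning $x$. This proves claim 1. $\square$

#### 5.3.2 Reducing to eight tracks

Call an element *exposed* if, in some track, its increment equals its singleton value under the prescribing valuation.

**Lemma 14.** *Lemma 13 holds with eight tracks. Moreover, every element is exposed, and the two valuations have the same singleton values.*

*Proof.* Complete the tracks of Lemma 13 to permutations $T_1,\dots,T_q$ of a set $Y$ of value $R$. Let $E$ consist of $q$ copies $Y_1,\dots,Y_q$ of $Y$, and let $\pi$ shift the copies cyclically. List $E$ as $e_1,\dots,e_m$, by following $T_1$ on $Y_1$, then $T_2$ on $Y_2$, and so on. Let $E'$ be a copy of $E$, listed in the same order.

For $\varphi\in\{\varphi_0,\varphi_1\}$, put $\Psi(A)=\sum_j\varphi(A\cap Y_j)$. This function is invariant under $\pi$. Apply Lemma 10 with new elements $P=\{s,z_0,z_1\}$, with $Q=E\cup E'$, and with $M=2mR$. At $A\cup V'$, where $A,V\subseteq E$, use for $i=0,1$

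$$\begin{aligned}\lambda_\emptyset&=R(|A|+|V|),&\qquad\lambda_{\{z_i\}}&=R\,|\pi^iA\cup V|,\\ \lambda_{\{s\}}&=\Psi(A)+\Psi(V),&\lambda_{\{s,z_i\}}&=\Psi(\pi^iA\cup V),\end{aligned}$$

and $\lambda_I=0$ when $z_0,z_1\in I$. The lemma applies because $\Psi$ is submodular, is invariant under $\pi$, and has increments at most $R$.

Four of the tracks are

$$(s,E),\qquad(s,E'),\qquad(s,z_0,E),\qquad(s,z_1,E).$$

For $i=0,1$, we also take

$$\big(z_i,\ e_1,(\pi^ie_1)',\ \dots,\ e_m,(\pi^ie_m)'\big),$$

and the same track with everything after $z_i$ reversed.

The prefix values involve $\varphi$ only through prefixes of the $T_j$, and the singleton values do not involve it at all. Each of $s,z_0,z_1$ starts a track. Every other element has singleton value $R$, and has increment $R$ in a forward or a reversed track. So all elements are exposed.

The new $S$ is $s$ together with the copy of the old $S$ in $Y_1$. The new $p$ is the copy of the old $p$ in $Y_1$. Claim 2 is then inherited from Lemma 13.

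For claim 1, let $h$ fit the eight tracks. Fix $i$, and write $K_t=\{e_t,(\pi^ie_t)'\}$. Let $K_{\le t}$ and $K_{\ge t}$ be the corresponding unions. By submodularity,

$$h(K_t\mid z_i)\le h(K_{\le t}\mid z_i)+h(K_{\ge t}\mid z_i)-h(K_{\le m}\mid z_i)=R .$$

Each element of $K_t$ has increment $R$ in one of the two tracks, so it has value at least $R$ given $z_i$. Hence each has increment zero given $z_i$ and the other. Together with the first four tracks, this gives

$$h(E'\mid\{s,z_i\})=h(E\mid\{s,z_i\})=h(E\mid s)=h(E'\mid s)=qR .$$

Lemma 11 with $C=\{s\}$ now yields $h(A\mid s)=h((\pi^iA)'\mid s)$ for $i=0,1$. Therefore $g=h(\cdot\mid s)$ is invariant under $\pi$ on $E$. Its restrictions to the $Y_j$ are thus copies of one valuation $\varphi$, and $\varphi(Y)=R$ by the first track.

Since $g(E)=\sum_jg(Y_j)$, we have $g(A)=\sum_jg(A\cap Y_j)$ for all $A\subseteq E$. Indeed, one direction is subadditivity, and the other follows from

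$$g(E)-g(A)\le\sum_j\big(g(Y_j)-g(A\cap Y_j)\big).$$

The first track therefore shows that $\varphi$ fits every $T_j$. Claim 1 follows from Lemma 13. $\square$

#### 5.3.3 Additive elements or substitutes

**Lemma 15.** *For fixed $k\ge2$, one can construct a valuation $H_0$, a set $B=\{b_1,\dots,b_k\}$ and $k+9$ tracks, such that all elements are exposed, each $b_j$ starts one track, $H_0(b_j)=1$ and $H_0(B)=k$. Moreover:*

1. *if the input is accepted, every valuation $h$ that fits the tracks has $h(B)=k$;*
2. *otherwise, some valuation $H_1$ fits the tracks, has the same singleton values as $H_0$, and has $H_1(B)=1$.*

*Proof.* Multiply the valuations of Lemma 14 by $k$, and call them $h_0,h_1$. Add new elements $b_1,\dots,b_k$ and $a_1,\dots,a_k$. Let $H_0(A)$ be the $h_0$-value of the old elements of $A$, plus the number of pairs $\{a_j,b_j\}$ that $A$ meets. To the eight tracks, add

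$$(b_j,p,a_j)\quad(j=1,\dots,k),\qquad\text{and}\qquad(S,a_1,\dots,a_k).$$

The increment of $a_j$ is $0$ in the former and $1$ in the latter. All elements are exposed.

Suppose the input is accepted and $h$ fits the tracks. Then $h(p\mid S)=0$, so

$$k\ge h(B)\ge h(B\mid S)=h(B\cup\{p,a_1,\dots,a_k\}\mid S)\ge k .$$

Suppose the input is rejected, so that $h_1(p\mid S)=k$. For a set $A$ containing no $a_j$, let $g(A)$ be the $h_1$-value of its old elements, plus $1$ if $A$ meets $B$. For $J\subseteq\{a_1,\dots,a_k\}$, put

$$H_1(A\cup J)=\min\{g(A)+|J|,\ g(A+p+b_1)\}.$$

The first expression minus the second is monotone, so $H_1$ is a valuation by Lemma 9. It extends $g$, so it fits the eight old tracks and has $H_1(B)=1$. Its increments along $(b_j,p,a_j)$ are $1,h_0(p),0$. Along $(S,a_1,\dots,a_k)$, each $a_j$ has increment $1$, because $g(\{p,b_1\}\mid S)=k+1$. Finally, $H_1(a_j)=H_1(b_j)=1$. $\square$

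#### 5.3.4 The partition instance

Complete the tracks of Lemma 15 with a new element $\top$, and call the resulting ground set the *gadget*. Put

$$\beta=\frac1d,\qquad\delta=\frac{c\beta}{k},\qquad\gamma=c\Big(1-\frac1k\Big),\qquad \ell(e)=\frac{1-c}{c}\,\delta H_0(e).$$

The users are $0,\dots,k$. The resources are a private copy $N_u$ of the gadget for each user, and $k$ *levels* $\mathcal L_1,\dots,\mathcal L_k$ of $L$ resources each. Set $\mathcal L_0=\mathcal L_{k+1}=\emptyset$. The levels are a variant of the tight examples in [6, 12].

For user $u$ and a bundle $A$, let $\tilde A$ be $A\cap N_u$, together with her copy of $B$ if $A$ meets $\mathcal L_{u+1}$. The true valuation of $u$ is

$$Z_u(A)=\delta H_0(\tilde A)+\ell(A\cap N_u)+|A\cap\mathcal L_u|+(1-c)\beta\,|A\cap\mathcal L_{u+1}| .$$

The first term is a valuation, since each resource stands for a fixed set of gadget elements. A resource $e\in N_u$ has singleton value $\delta H_0(e)/c$, and a resource of $\mathcal L_{u+1}$ has singleton value $\beta$. In both cases the modular terms supply a fraction $1-c$ of that value. Hence the curvature is at most $c$.

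Let $\Gamma=\sum_u\sum_{e\in N_u}Z_u(e)$. Choose $L=\lceil\Gamma/(1-c)\rceil$ if $c<1$, and $L=\lceil\Gamma\rceil$ if $c=1$. This is polynomially bounded.

**The runs.** There is one run for each track.

- For the track that starts with $b_j$, all copies of $b_j$ arrive first. Then $\mathcal L_1,\dots,\mathcal L_k$ arrive, followed by the rest of each gadget in track order.
- For the other nine tracks, $\mathcal L_1,\dots,\mathcal L_k$ arrive first, followed by each gadget in track order. In one of these runs, the order inside every level is reversed.

For a resource of $\mathcal L_u$, user $u$ bids $1$. User $u-1$ bids $\beta-\delta$ in runs of the first kind, and $\beta$ in the others. Everyone else bids $0$. For a gadget resource, only its owner can make a positive bid.

If all bids for a gadget resource are zero, we may treat it as given to its owner. This is harmless, because under any valuation an element of increment zero changes no later value.

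Thus user $u$ receives $\mathcal L_u\cup N_u$ in every run, and all discriminants are at least $d$. The common value of the runs lies between $kL$ and $(k+1)L$. The log can be computed in polynomial time.

**Rejected inputs.** Let $n_u(A)$ count the indices $i$ for which $A$ contains the $i$-th resource of $\mathcal L_u$ or of $\mathcal L_{u+1}$. Put $\gamma_0=0$, and $\gamma_u=\gamma$ for $u\ge1$. Define

$$Z'_u(A)=\delta H_1(\tilde A)+\ell(A\cap N_u)+(1-\gamma_u)|A\cap\mathcal L_u|+(\beta-\delta)|A\cap\mathcal L_{u+1}|+\gamma_un_u(A).$$

This valuation reproduces the log. User $u$ never holds a resource of $\mathcal L_{u+1}$, so her bids on $\mathcal L_u$ are $1$, and her bids on $N_u$ are unchanged because $H_1$ fits the tracks. When she bids on $\mathcal L_{u+1}$, she holds all of $\mathcal L_u$, so the last term contributes nothing. Since $H_1(B)=1$, that bid is $\beta-\delta$ if she holds some $b_j$, and $\beta$ otherwise.

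The curvature of $Z'_u$ is at most $c$. For gadget resources the argument is as before, and for $\mathcal L_u$ it follows from $\gamma\le c$. For $\mathcal L_{u+1}$ it suffices that

$$\beta-\delta\ge(1-c)(\beta+\gamma).$$

This simplifies to $\beta\ge1-c$, which holds by assumption.

Under these consistent valuations, giving $\mathcal L_{u+1}$ to user $u$ for $u=1,\dots,k-1$ yields at least

$$(k-1)L(\beta-\delta+\gamma)\ge(k-1)L\Big(1-\frac1k\Big)(c+\beta).$$

Hence

$$\mathsf{cert}\le\frac{k(k+1)}{(k-1)^2}\cdot\frac1{c+1/d}. \tag{4}$$

**Accepted inputs.** Let $(Z'_u)$ be any consistent valuations. Fix $u$, and put $g=Z'_u(\cdot\mid\mathcal L_u)$.

Each $e\in N_u\setminus\{\top\}$ is exposed, so it has a recorded bid of $\delta H_0(e)/c$. By the curvature bound, all its increments are at least $\ell(e)$. Therefore $(g-\ell)/\delta$ is a valuation on $N_u\setminus\{\top\}$. It fits the tracks of Lemma 15, because for every prefix $A$ of such a track, user $u$ holds exactly $A\cup\mathcal L_u$ at some time in some run. Lemma 15 now gives

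$$g(B)=\sum_jg(b_j).$$

Let $r\in\mathcal L_{u+1}$. The log shows that $g(r)=\beta$ and $g(r\mid b_j)=\beta-\delta$, so $g(b_j\mid r)=g(b_j)-\delta$. Consequently,

$$g(r\mid B)\le g(r)+\sum_jg(b_j\mid r)-g(B)=\beta-k\delta=(1-c)\beta. \tag{5}$$

Suppose $c=1$. Then every resource has increment zero over the bundle of user $u$, by (5) or by a recorded zero bid. Every user thus has her largest possible value, and $\mathsf{cert}=1$.

Suppose $c<1$. We bound the singleton values under $Z'_u$.

- A resource of $\mathcal L_{u+1}$ has value at most $\beta<1$, by (5) and curvature.
- The $i$-th resource of $\mathcal L_u$ has value at most $i+(L-i+1)-L=1$. This is submodularity, applied to the prefixes ending at it in a forward run and in the reversed run.
- Any other resource has value at most its recorded bid divided by $1-c$. This is zero outside $N_u$.

By subadditivity, every allocation has value at most $kL+\Gamma/(1-c)\le(k+1)L$. Thus $\mathsf{cert}\ge k/(k+1)$. Together with (4), this proves the claimed gap for a suitable $k=O(1/\epsilon)$.

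**Two users when $c=1$.** Keep only users $0$ and $1$, their gadgets, and the level $\mathcal L_1$, now with $L=\lceil k\Gamma\rceil$. Add one resource that arrives last in every run. Under both $Z$ and the valuations $Z'$ built for rejected inputs, it is worthless to user $0$ and acts as the whole of $\mathcal L_1$ for user $1$. Both bids for it are zero, so accepted inputs still give $\mathsf{cert}=1$.

For a rejected input, give the new resource to user $1$ and give $\mathcal L_1$ to user $0$. Under $Z'$, this improves on greedy by at least $(\beta-\delta)L>0$. Hence

$$\mathsf{cert}<1\qquad\text{and}\qquad\mathsf{cert}\le\frac{1+1/k}{1+(1-1/k)/d}.$$

Large $k$ gives the gap for two users. Taking $k=2$ shows that deciding $\mathsf{cert}=1$ is EXPTIME-hard for eleven runs.

Finally, the largest consistent value of a bundle is the optimum of a linear program with $2^n$ variables and $2^{O(n)}$ constraints. Enumerating all allocations therefore computes $\mathsf{cert}$ in exponential time, which gives membership in EXPTIME. $\square$
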